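\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}_{\mathcal{L}}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bz}{\bar z}

\title{\bf A Short Proof of the Linear Convergence of the Regularized
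Proximal Point Algorithm for Fused Multiple Graphical Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused multiple graphical Lasso estimates several related precision
matrices at once. Zhang, Zhang, Sun, and Toh proposed an inexact regularized
proximal point algorithm for this model and proved that its primal-dual
iterates converge globally, at an asymptotically linear rate. Their proof
combines stability theory for polyhedral regularizers with the general
convergence theory of the proximal point algorithm. This paper gives a short
proof of the full theorem that uses only textbook properties of subgradients
and proximal mappings. One matrix inequality, applied first to two positive
definite matrices and then to their inverses, gives a global error bound for
the optimality conditions. Convergence and the rate then follow by expanding
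one square. The argument applies to every closed proper convex regularizer,
and it gives an explicit value for the constant in the rate.
\end{abstract}

\section{Introduction}
A Gaussian graphical model records conditional independence in the zero
pattern of a precision matrix. When the data come from $L$ related classes or
time periods, with $p\times p$ sample covariance matrices
$S^{(1)},\dots,S^{(L)}$, the precision matrices
$\Theta=(\Theta^{(1)},\dots,\Theta^{(L)})$ can be estimated together
\citep{danaher2014,yang2015} by solving
\begin{equation}\label{model}
\min_{\Theta}\ \sum_{l=1}^L\Big(-\log\det\Theta^{(l)}
+\langle S^{(l)},\Theta^{(l)}\rangle\Big)+\cP(\Theta).
\end{equation}
The fused graphical Lasso (FGL) problem is the case
\begin{equation}\label{fgl}
\cP(\Theta)=\lambda_1\sum_{l=1}^L\sum_{i\ne j}|\Theta^{(l)}_{ij}|
+\lambda_2\sum_{l=2}^L\sum_{i\ne j}|\Theta^{(l)}_{ij}-\Theta^{(l-1)}_{ij}|,
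\qquad \lambda_1,\lambda_2\ge0 .
\end{equation}
\citet{zhang2019} solve it by a regularized proximal point algorithm (rPPA), a
form of the proximal method of multipliers of \citet{rock1976b}. A closely
related method for a clustered penalty appears in \citet{wang2026}. The main
result of \citet[Theorem~3.1]{zhang2019} states that the inexact rPPA
converges from any starting point, and that the convergence is eventually
linear, with a factor that tends to zero if the proximal parameter tends to
infinity.

The difficult part of that theorem is the Lipschitz continuity at the origin
of the Karush--Kuhn--Tucker (KKT) solution mapping. We know of two earlier
proofs of this property. \citet[Proposition~2.3]{zhang2019} deduce it from
\citet[Theorem~2.7]{li2018} and a result of \citet{cui2019}. The first of these
is proved by contradiction, using a second order sufficient condition,
critical cones, and Robinson's theorem on polyhedral multifunctions. Later,
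\citet[Section~3]{zhang2020} treated positively homogeneous convex
regularizers. They show that every generalized Jacobian of a nonsmooth KKT
equation is nonsingular and apply Clarke's implicit function theorem. This
gives Lipschitz continuity on a whole neighborhood of the origin, which is
more than the convergence theorem needs. Both papers then appeal to the
convergence theorems of \citet{rock1976a} for maximal monotone operators.

In this paper we prove the theorem directly, in two steps.
\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=5ex]
\item[(a)] Monotonicity of $\partial\cP$ bounds a single inner product, namely
that of the error in the precision matrix with the error in its inverse. This
inner product does not change when the matrices are inverted. Hence one matrix
inequality controls both the primal and the dual error, and we obtain an error
bound valid at every point (Proposition~\ref{prop:eb}).
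\item[(b)] An inexact rPPA step is an exact step from a shifted point. Squaring
this identity gives one scalar recursion, from which both assertions of the
theorem follow (Theorem~\ref{thm:main}).
\end{itemize}
The proof needs no polyhedrality, generalized Jacobians, implicit function
theorem, maximal monotonicity, or subsequences. It also gives somewhat more
than the original statement: $\cP$ may be any closed proper convex function,
and the constants are explicit. The theorem concerns the outer iteration and
holds for any subproblem solver, so the separate analysis of the semismooth
Newton solver in \citet{zhang2019} is neither used nor revisited.

Several of the ideas are borrowed. \citet{deng2016} showed, for the
alternating direction method of multipliers, that strong convexity and
smoothness of one block can control the multiplier as well as the primal
variables. For the graphical Lasso, \citet{guillot2012} and \citet{dalal2014}
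use these two properties of $-\log\det$ on sets where the eigenvalues are
bounded above and away from zero. Lemma~\ref{lem:inv} is an elementary
counterpart of the gradient inequality for self-concordant functions
\citep[Theorem~4.1.7]{nesterov2004}. The shift in (b) and the computation of
the contraction factor go back to
\citet[Proposition~3 and Theorem~2]{rock1976a}. We apply them at the computed
iterate, so that the exact proximal point never has to be introduced. Our
contribution is the explicit global bound in (a) and the short complete proof
that results from it.

Section~2 proves the error bound, and Section~3 states the algorithm and
proves the theorem. Section~4, which the proof does not need, discusses the
constants. Section~5 concludes.

\medskip\noindent{\bf Notations.}
We identify an $L$-tuple of real symmetric $p\times p$ matrices with the block
diagonal matrix of order $pL$ that it forms, and write $\cY$ for the space of
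these matrices. Thus $S\in\cY$, and inverses and square roots act block by
block. The inner product is $\langle A,B\rangle=\tr(A^TB)$. We write
$\|\cdot\|$ for the induced Frobenius norm, also on products of copies of
$\cY$, and $\|\cdot\|_2$ for the spectral norm. Recall that
$\|A\|_2\le\|A\|$ and $\|AGB\|\le\|A\|_2\|G\|\|B\|_2$. The notation $A\succ0$
means that $A$ is positive definite.

\section{Preliminaries}
From now on $\cP:\cY\to\mathbb{R}\cup\{+\infty\}$ is any closed proper convex
function, for instance \eqref{fgl}. Put $\vartheta(A):=-\log\det A$ if
$A\succ0$, and $\vartheta(A):=+\infty$ for all other $A\in\cY$. This function
is closed, proper, and convex, with $\partial\vartheta(A)=\{-A^{-1}\}$ if
$A\succ0$ and $\partial\vartheta(A)=\emptyset$ otherwise.

We use three textbook facts about a closed proper convex function $\Xi$
\citep[Sections~23, 24, and~31]{rock1970}. First, $\partial\Xi$ is monotone:
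$\langle w-w',v-v'\rangle\ge0$ whenever $w\in\partial\Xi(v)$ and
$w'\in\partial\Xi(v')$. Second, the conjugate $\Xi^*$ satisfies
$\Xi(v)+\Xi^*(w)\ge\langle v,w\rangle$, with equality if and only if
$w\in\partial\Xi(v)$. Third, the proximal mapping
$\Prox_\Xi(u):=\arg\min_v\{\Xi(v)+\frac12\|v-u\|^2\}$ is well defined and
continuous, and
\begin{equation}\label{prox}
v=\Prox_\Xi(u)\iff u-v\in\partial\Xi(v).
\end{equation}

\subsection{An Inequality for the Matrix Inverse}
\begin{lemma}\label{lem:inv}
If $A,B\succ0$, then
$\|A-B\|^2\le\|A\|_2\,\|B\|_2\,\langle A-B,\,B^{-1}-A^{-1}\rangle$.
\end{lemma}
\begin{proof}
Let $G:=A^{-1/2}(A-B)B^{-1/2}$. Since $B^{-1}-A^{-1}=A^{-1}(A-B)B^{-1}$, the
inner product equals $\tr\big((A-B)A^{-1}(A-B)B^{-1}\big)=\|G\|^2$. Now take
norms in $A-B=A^{1/2}GB^{1/2}$.
\end{proof}

\subsection{A Global Error Bound for the KKT System}
Following \citet{zhang2019}, we duplicate the variable in \eqref{model} and
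consider the primal and dual problems
\begin{align}
&\min_{\Theta,\Omega\in\cY}\big\{f(\Theta,\Omega):=\vartheta(\Omega)
+\langle S,\Theta\rangle+\cP(\Theta)\ \big|\ \Theta-\Omega=0\big\},
\label{primal}\\
&\max_{X\in\cY}\big\{g(X):=-\vartheta(X)+pL-\cP^*(X-S)\big\}.\label{dual}
\end{align}
The Lagrangian is
$\cL(\Theta,\Omega,X):=f(\Theta,\Omega)-\langle\Theta-\Omega,X\rangle$. At a
point $z=(\Theta,\Omega,X)$, the associated operator
$\cT:=(\partial_\Theta\cL,\partial_\Omega\cL,-\nabla_X\cL)$ is given by
\begin{equation}\label{T}
\cT(z)=\big(\partial\cP(\Theta)+S-X,\ \ X-\Omega^{-1},\ \ \Theta-\Omega\big)
\end{equation}
if $\Omega\succ0$, and it is empty otherwise. The KKT system is $0\in\cT(z)$.
Throughout the paper we keep the standing assumption of \citet{zhang2019}.

\begin{assumption}\label{assum}
There is a KKT point $\bz=(\bT,\bO,\bX)$; that is,
\begin{equation}\label{kkt}
\bT=\bO\succ0,\qquad \bX=\bO^{-1},\qquad \bX-S\in\partial\cP(\bT).
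\end{equation}
\end{assumption}

The following routine lemma identifies this point.

\begin{lemma}\label{lem:opt}
The pair $(\bT,\bO)$ is the unique solution of \eqref{primal}, and $\bX$ is the
unique solution of \eqref{dual}.
\end{lemma}
\begin{proof}
For $\Theta,X\succ0$, let $\nu_1,\dots,\nu_{pL}>0$ be the eigenvalues of
$X^{1/2}\Theta X^{1/2}$. Then
\[
f(\Theta,\Theta)-g(X)=\Big[\sum_i(\nu_i-1-\log\nu_i)\Big]
+\Big[\cP(\Theta)+\cP^*(X-S)-\langle X-S,\Theta\rangle\Big].
\]
Both brackets are nonnegative, and by \eqref{kkt} both vanish at $(\bT,\bX)$.
So $\bT$ and $\bX$ are optimal, with equal values. The first bracket vanishes
only if $X=\Theta^{-1}$. Hence every optimal $\Theta$ equals $\bX^{-1}=\bT$,
and every optimal $X$ equals $\bT^{-1}=\bX$.
\end{proof}

We come to the main estimate. Set $M:=\max\{\|\bO\|_2,\|\bX\|_2\}$, and note
that $M\ge1$ because $\bX=\bO^{-1}$.

\begin{proposition}\label{prop:eb}
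For every $z$ and every $\Delta\in\cT(z)$, we have
$\langle\Delta,z-\bz\rangle\ge0$ and
\begin{equation}\label{global}
\|z-\bz\|\le7M\big(M+\|z-\bz\|\big)\|\Delta\|.
\end{equation}
In particular, with $\kappa=14M^2$ and $\varrho=1/(14M)$,
\begin{equation}\label{lip}
\|z-\bz\|\le\kappa\|\Delta\|\quad\text{whenever }\Delta\in\cT(z)
\text{ and }\|\Delta\|\le\varrho .
\end{equation}
\end{proposition}
\begin{proof}
Write $z=(\Theta,\Omega,X)$, $\Delta=(U,V,W)$, $d:=\|z-\bz\|$, and
$t:=\|\Delta\|$. Put $E:=\Omega-\bO$ and $F:=\bO^{-1}-\Omega^{-1}$. By
\eqref{T} we have $\Theta=\Omega+W$ and $X=\Omega^{-1}+V$, so that
\begin{equation}\label{error}
z-\bz=(E+W,\ E,\ V-F).
\end{equation}
Since $U+X-S\in\partial\cP(\Theta)$ and $\bX-S\in\partial\cP(\bT)$,
monotonicity of $\partial\cP$ gives
\[
0\le\langle U+V-F,\ E+W\rangle=\langle\Delta,z-\bz\rangle-\langle E,F\rangle .
\]
Lemma~\ref{lem:inv} shows that $\langle E,F\rangle\ge0$. Therefore
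\[
0\le\langle E,F\rangle\le\langle\Delta,z-\bz\rangle\le td ,
\]
which contains the first assertion.

If $d\le t$, then \eqref{global} holds because $M\ge1$. So let $d>t$. Then
$\|\Omega\|_2\le M+d$ and $\|\Omega^{-1}\|_2=\|X-V\|_2\le M+2d$.
Lemma~\ref{lem:inv}, applied to the pairs $(\Omega,\bO)$ and
$(\bO^{-1},\Omega^{-1})$, has the same inner product $\langle E,F\rangle$ on
its right side in both cases. It gives
\[
\|E\|^2\le M(M+d)\,td,\qquad \|F\|^2\le M(M+2d)\,td .
\]
By \eqref{error}, it follows that
\[
d^2\le3\|E\|^2+2\|F\|^2+2t^2\le(5M^2+7Md+2)\,td\le7M(M+d)\,td .
\]
Dividing by $d$ proves \eqref{global}. Finally, if $t\le1/(14M)$, then
\eqref{global} gives $d\le7M^2t+d/2$, which is \eqref{lip}.
\end{proof}

\section{Convergence of the Regularized Proximal Point Algorithm}
Let $0<\sigma_0\le\sigma_1\le\cdots$ have limit $\sigma_\infty\le\infty$. At
the iterate $z^k=(\Theta^k,\Omega^k,X^k)$, the rPPA works with the functions
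\begin{align*}
\Phi_k(X)&:=\min_{\Theta,\Omega\in\cY}\Big\{\cL(\Theta,\Omega,X)
+\frac1{2\sigma_k}\big(\|\Theta-\Theta^k\|^2+\|\Omega-\Omega^k\|^2\big)\Big\},\\
\widehat\Phi_k(X)&:=\Phi_k(X)-\frac1{2\sigma_k}\|X-X^k\|^2 .
\end{align*}
Completing the squares shows that the minimum is attained at
\[
\Theta_k(X):=\Prox_{\sigma_k\cP}\big(\Theta^k+\sigma_k(X-S)\big),\qquad
\Omega_k(X):=\Prox_{\sigma_k\vartheta}\big(\Omega^k-\sigma_kX\big).
\]
Let $h(X):=\Omega_k(X)-\Theta_k(X)$. Using the minimizer for $X$ as a trial
point for $X'$, and conversely, we get
$\langle h(X'),X'-X\rangle\le\Phi_k(X')-\Phi_k(X)\le\langle h(X),X'-X\rangle$.
As $h$ is continuous, $\nabla\Phi_k=h$, and so
\begin{equation}\label{grad}
\nabla\widehat\Phi_k(X)=\Omega_k(X)-\Theta_k(X)-(X-X^k)/\sigma_k .
\end{equation}

\begin{algorithm}[H]
\caption{The rPPA of \citet{zhang2019}}\label{alg}
Start from any $\Theta^0,\Omega^0,X^0\in\cY$. For $k=0,1,2,\dots$:
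\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=10ex]
\item[{\bf Step 1.}] Find an approximate maximizer $X^{k+1}$ of
$\widehat\Phi_k$.
\item[{\bf Step 2.}] Set $\Theta^{k+1}=\Theta_k(X^{k+1})$ and
$\Omega^{k+1}=\Omega_k(X^{k+1})$.
\end{itemize}
\end{algorithm}

The accuracy in Step~1 is governed by two nonnegative summable sequences
$\{\varepsilon_k\}$ and $\{\delta_k\}$, through the criteria
\begin{align}
\|\nabla\widehat\Phi_k(X^{k+1})\|&\le\varepsilon_k/\sigma_k,\tag{A}\\
\|\nabla\widehat\Phi_k(X^{k+1})\|&\le(\delta_k/\sigma_k)\,
\|(\Theta^{k+1},\Omega^{k+1})-(\Theta^k,\Omega^k)\|.\tag{B}
\end{align}
For the regularizer \eqref{fgl}, the next result is Theorem~3.1 of
\citet{zhang2019}. As in that theorem, the rate holds for every constant
$\kappa$ that satisfies \eqref{lip}, not only for the one we computed.

\begin{theorem}\label{thm:main}
Let $z^k=(\Theta^k,\Omega^k,X^k)$, $k\ge0$, be generated by
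Algorithm~\ref{alg} under criterion {\rm(A)}. Then $(\Theta^k,\Omega^k)$ tends
to the unique solution $(\bT,\bO)$ of \eqref{primal}, and $X^k$ tends to the
unique solution $\bX$ of \eqref{dual}.

Suppose that {\rm(B)} holds as well. Let $\kappa\ge0$ be any constant for which
\eqref{lip} holds with some $\varrho>0$, for example $\kappa=14M^2$, and put
$q_k:=\kappa(\kappa^2+\sigma_k^2)^{-1/2}$. Then, for all sufficiently
large $k$,
\begin{equation}\label{rate}
\|z^{k+1}-\bz\|\le\mu_k\|z^k-\bz\|,\qquad
\mu_k:=\frac{q_k+\delta_k}{1-\delta_k},
\end{equation}
and $\mu_k<1$. Moreover,
$\mu_k\to\mu_\infty:=\kappa(\kappa^2+\sigma_\infty^2)^{-1/2}$, where
$\mu_\infty=0$ if $\sigma_\infty=\infty$.
\end{theorem}
\begin{proof}
Let $R^k:=\sigma_k\nabla\widehat\Phi_k(X^{k+1})$. By Step~2, \eqref{prox}, and
\eqref{grad}, we have $\Omega^{k+1}\succ0$ and
\begin{align*}
\Theta^k&\in\Theta^{k+1}+\sigma_k\big(\partial\cP(\Theta^{k+1})+S-X^{k+1}\big),\\
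\Omega^k&=\Omega^{k+1}+\sigma_k\big(X^{k+1}-(\Omega^{k+1})^{-1}\big),\\
X^k-R^k&=X^{k+1}+\sigma_k\big(\Theta^{k+1}-\Omega^{k+1}\big).
\end{align*}
In view of \eqref{T}, this says that $z^{k+1}+\sigma_k\Delta^k=z^k-(0,0,R^k)$
for some $\Delta^k\in\cT(z^{k+1})$. Subtract $\bz$ and take squared norms. The
cross term on the left is nonnegative by Proposition~\ref{prop:eb}. With
$d_k:=\|z^k-\bz\|$, we obtain
\begin{equation}\label{step}
d_{k+1}^2+\sigma_k^2\|\Delta^k\|^2\le\big(d_k+\|R^k\|\big)^2 .
\end{equation}

Under (A) we have $\|R^k\|\le\varepsilon_k$, so
$d_{k+1}\le d_k+\varepsilon_k$. Thus the nonnegative sequence
$d_k+\sum_{j\ge k}\varepsilon_j$ is nonincreasing, and $d_k$ has a finite
limit. By \eqref{step},
\[
\sigma_0^2\|\Delta^k\|^2\le(d_k+\varepsilon_k)^2-d_{k+1}^2\to0 .
\]
Hence \eqref{lip} applies for all large $k$ and gives
\begin{equation}\label{used}
d_{k+1}\le\kappa\|\Delta^k\|.
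\end{equation}
So $d_k\to0$, and Lemma~\ref{lem:opt} completes the first assertion.

Multiplying \eqref{step} by $\kappa^2$ and inserting \eqref{used}, we find
$(\kappa^2+\sigma_k^2)d_{k+1}^2\le\kappa^2(d_k+\|R^k\|)^2$. Under (B) we have
$\|R^k\|\le\delta_k\|z^{k+1}-z^k\|\le\delta_k(d_k+d_{k+1})$. Since $q_k\le1$,
it follows that
\[
d_{k+1}\le q_k\big(d_k+\|R^k\|\big)\le q_kd_k+\delta_k(d_k+d_{k+1}),
\]
which is \eqref{rate} as soon as $\delta_k<1$. Finally, $\delta_k\to0$ and
$q_k\to\mu_\infty<1$. Therefore $\mu_k\to\mu_\infty$, and $\mu_k<1$ for all
large $k$.
\end{proof}

\begin{remark}
\citet{zhang2019} introduce $\cL$ for positive semidefinite $\Theta$, although
their algorithm, like Algorithm~\ref{alg}, minimizes over all $\Theta\in\cY$.
It makes no difference whether this restriction is built into $\cT$.
Proposition~\ref{prop:eb} covers the restricted operator, since we may add the
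indicator function of the positive semidefinite cone to $\cP$. The two
operators agree wherever $\Theta\succ0$, and $\Theta^k\to\bT\succ0$. So
\eqref{used}, and with it \eqref{rate}, holds for large $k$ with a constant
$\kappa$ belonging to either operator.
\end{remark}

\section{Explicit Constants}
An error bound on a ball that contains all the iterates gives an estimate from
the first iteration on; see, for example, \citet{lu2020} for this device. Here
\eqref{global} supplies such a bound explicitly.

\begin{corollary}
Let {\rm(A)} and {\rm(B)} hold, and put
$r:=\|z^0-\bz\|+\sum_{j\ge0}\varepsilon_j$. If $q_k$ is formed with
$\kappa=7M(M+r)$, then \eqref{rate} holds for every $k\ge0$ such that
$\delta_k<1$.
\end{corollary}
\begin{proof}
From $d_{k+1}\le d_k+\varepsilon_k$ we get $d_{k+1}\le r$. Hence
\eqref{global} gives \eqref{used} for every $k\ge0$ with this $\kappa$. The
last paragraph of the proof of Theorem~\ref{thm:main} then gives \eqref{rate}.
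\end{proof}

The value $14M^2$ depends on $p$, $L$, $S$, and $\cP$ only through the extreme
eigenvalues of the solution. The next example shows that, as a function of $M$
alone, it is optimal up to the factor $14$.

\begin{example}
Take the regularizer \eqref{fgl} with $p\ge2$ and $\lambda_1>0$, and let $S=sI$
with $s>0$. Since $\cP$ attains its minimum $0$ at every diagonal matrix, the
KKT point is $\bz=(s^{-1}I,s^{-1}I,sI)$, and $M=\max\{s,s^{-1}\}$.

Suppose that $s\le1$. For $\tau>0$, the point
$z=\big((s+\tau)^{-1}I,(s+\tau)^{-1}I,(s+\tau)I\big)$ has the residual
$\Delta=(-\tau I,0,0)\in\cT(z)$. As $\tau\downarrow0$, we get
$\|\Omega-\bO\|/\|\Delta\|\to s^{-2}=M^2$.

Suppose that $s>1$. Choose a nonzero $H\in\cY$ with zero diagonal. For small
$\tau>0$ we have $\tau\max_{i,j}|H_{ij}|\le\lambda_1$, and hence
$\tau H\in\partial\cP(\bT)$. The point
$z=\big(\bT,(sI+\tau H)^{-1},sI+\tau H\big)$ then has the residual
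$\Delta=(0,0,W)\in\cT(z)$, where
$W=s^{-1}I-(sI+\tau H)^{-1}=\tau s^{-2}H+O(\tau^2)$. As $\tau\downarrow0$, we
get $\|X-\bX\|/\|\Delta\|\to s^2=M^2$.

In both cases, every $\kappa$ that satisfies \eqref{lip} is at least $M^2$.
\end{example}

\section{Conclusion}
We have proved the global and linear convergence of the rPPA for the FGL
problem under the original stopping criteria and with the original rate. The
proof rests on the monotonicity of $\partial\cP$, the matrix inequality of
Lemma~\ref{lem:inv}, and the recursion \eqref{step}. It shows that the linear
rate comes from the log-determinant term. The fused structure of the
regularizer matters for solving the subproblems quickly, but the convergence
of the outer iteration does not depend on it.

\end{document}
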